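# Improving on the Center of Gravity: Grünbaum Constants of Self-Concordant Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the minimum of a barrier must rise when its domain is cut through the minimizer. We call this quantity the *Grünbaum constant* of the barrier. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye (STOC 2024) use such a bound for the entropic barrier and conjecture one for other self-concordant barriers. The entropic barrier has constant $\log\frac{e}{e-1}$, which is the classical rate of the center-of-gravity method.

We show that this rate is not the best possible. We give an explicit barrier whose Grünbaum constant is at least $\log\frac85$ in every dimension. Querying its minimizer solves convex programs in $\mathbb R^d$ to relative accuracy $\varepsilon$ with $\lceil 2.13\,d\log(1/\varepsilon)\rceil$ oracle calls. To our knowledge, this is the first dimension-free improvement of the constant $2.18\ldots$ in the 1965 method of Levin and Newman.

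We also determine the Grünbaum constant of the universal barrier exactly. This proves the conjecture for that barrier and gives a sharp inequality for cuts through the Santaló point. Finally, we show that when $d\ge2$, no deterministic method can guarantee to halve the volume per query, even on average over a long run.

## 1 Introduction

Cutting-plane methods maintain a convex body containing the solution, query a central point, and discard a halfspace. Their analysis needs a notion of size that shrinks with every cut. The center-of-gravity method [Lev65, New65] uses volume. By Grünbaum's inequality [Grü60], a cut through the centroid retains at most a $1-1/e$ fraction of the volume, which gives about $2.18\,d\log(1/\varepsilon)$ oracle calls. Later methods based on inscribed ellipsoids [TKE88], the volumetric barrier [Vai96], and random walks [BV04] make the iterations efficient, but do not improve this constant.

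Barriers provide other notions of size. Building on [DJL+22], the authors of [GLP+24] bound the communication needed to minimize a sum of convex functions by tracking the minimum of a linear function plus a barrier. They need a nearly central cut to raise this minimum by a constant. They deduce this for the entropic barrier from Grünbaum's inequality, and conjecture it for self-concordant barriers in general [GLP+24, Section 5.2.1]. Any positive constant suffices for their application. We ask how the constant depends on the barrier, and how large it can be.

**Our setup.** Comparing barriers requires a common scale. We use the one shared by the entropic and universal barriers.

**Definition 1.1 (Normalized Barrier).** A *normalized barrier* assigns to every convex body $K\subset\mathbb R^d$ a differentiable convex function $\phi_K$ on $\operatorname{int}K$ that tends to infinity at the boundary, such that:

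- if $K'\subseteq K$, then $\phi_{K'}\ge\phi_K$ on $\operatorname{int}K'$;
- $\phi_{TK}(Tx)=\phi_K(x)-\log|\det T|$ for every invertible affine map $T$.

**Definition 1.2 (Grünbaum Constant).** The constant $\gamma(\phi)$ is the largest $\gamma$ such that
$$\min_z\{\langle c,z\rangle+\phi_{K\cap H}(z)\}\ \ge\ \min_z\{\langle c,z\rangle+\phi_K(z)\}+\gamma$$
for every convex body $K$, every $c\in\mathbb R^d$, and every halfspace $H$ whose boundary contains a minimizer of the right-hand problem.

For the entropic barrier [BE15], the right-hand minimum is $-\log\int_Ke^{-\langle c,u\rangle}du$. Grünbaum's inequality for log-concave measures, which is tight for the exponential distribution, therefore gives $\gamma=\log\frac e{e-1}$. Versions of that inequality have recently been studied for entropies [FGR26] and for spherical measure [MRTY26].

### 1.1 Our Contributions

Table 1 summarizes our results.

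| Barrier | Source | Grünbaum constant |
|---|---|---|
| Entropic | [Grü60, GLP+24] | $\log\frac e{e-1}=0.4586\ldots$ |
| $\phi^{(15)}$, defined in (1.1) | Theorem 1.3 | at least $\log\frac85=0.4700\ldots$ |
| Universal | Theorem 1.5 | $(d+1)\log(1+\frac1d)-\log2$ |
| Any | Bisection of a cube | at most $\log2=0.6931\ldots$ |
| Any, for $d\ge2$ | Theorem 1.8 | less than $0.67$ |

*Table 1: Grünbaum constants of normalized barriers in $\mathbb R^d$.*

#### 1.1.1 Improving on the Center of Gravity

On a simplex, no query point guarantees a larger decrease in volume than the centroid. A better guarantee for every step must therefore measure something other than volume. *Does any normalized barrier have a larger Grünbaum constant than the entropic barrier, uniformly in the dimension?*

We show that one does. For $q>0$, define
$$\Psi_K(x)=\int_{\mathbb R^d}\Big(\int_Ke^{\langle y,u-x\rangle}\,du\Big)^{-q}dy,\qquad \phi^{(q)}_K=\frac1{q+1}\log\Psi_K.\tag{1.1}$$
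This integral is known. Up to normalization, it is the volume of the $L^p$-polar body of Berndtsson, Mastrantonis, and Rubinstein [BMR24] with $p=1/q$, and its minimizer is their $L^p$-Santaló point. For $q=1$ it is the Bergman kernel of a tube domain, as used in [Naz12]. Our contribution concerns its behavior under cuts.

**Theorem 1.3 (Main Result).** *For every $d\ge1$ and $q>0$, $\phi^{(q)}$ is a normalized barrier, and $(q+1)\phi^{(q)}_K$ is a $(q+1)d$-self-concordant barrier. Moreover,*
$$\gamma(\phi^{(15)})\ \ge\ \log\tfrac85 .$$

We say that a query to a separation oracle for $K_*$ *misses* if it lies outside $K_*$. The oracle then returns a halfspace that contains $K_*$ and has the query on its boundary.

**Corollary 1.4 (Oracle Complexity).** *For every convex body $K_0\subset\mathbb R^d$, there is a deterministic cutting-plane method with the following guarantees.*

1. *For a continuous convex $f:K_0\to\mathbb R$, after $N\ge1$ first-order queries it finds a point $x$ with*
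$$f(x)-\min f\le(5/8)^{N/d}\,(\max f-\min f).$$
2. *If $K_0$ is a ball of radius $R$ and a convex body $K_*\subseteq K_0$ contains a ball of radius $r$, it finds a point of $K_*$ after at most $2.13\,d\log(R/r)$ misses.*
3. *If a convex body $K_*\subseteq K_0$ has $\operatorname{vol}K_*\ge e^{-L}\operatorname{vol}K_0$, it finds a point of $K_*$ after at most $2.13\,(L+2d\log d)$ misses.*

In dimension $d$, the center-of-gravity guarantee has $1-(\frac d{d+1})^d$ in place of $5/8$. Our factor is smaller for every $d\ge26$. These results count oracle calls only. They compare proven guarantees, and we do not claim that the classical analysis of the centroid is tight over a long run.

#### 1.1.2 The Universal Barrier

The universal barrier [NN94] is $\phi^{\rm u}_K(x)=\log\operatorname{vol}((K-x)^\circ)$. It is normalized and $d$-self-concordant [LY21], and its minimizer is the Santaló point of $K$. The works [DJL+22, GLP+24] bound its decrease when a point is added to $K$. We determine its worst-case increase when $K$ is cut.

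**Theorem 1.5 (Sharp Inequality for Polar Volume).** *In dimension $d$,*
$$\gamma(\phi^{\rm u})=\log C_d,\qquad\text{where } C_d=\tfrac12\left(1+\tfrac1d\right)^{d+1}>\tfrac e2.$$
*In particular, if $\partial H$ contains the Santaló point $x$ of $K$, then every $z\in\operatorname{int}(K\cap H)$ satisfies*
$$\operatorname{vol}\big(((K\cap H)-z)^\circ\big)\ge C_d\operatorname{vol}\big((K-x)^\circ\big).$$
*Equality is attained by a cross-polytope cut along a coordinate hyperplane.*

The conjecture of [GLP+24] asks for an increase of $0.1$ when the cut passes within distance $0.01$ of the minimizer. We measure this distance in the local norm of the barrier.

**Corollary 1.6 (Inexact Cuts).** *Let $f_K$ be either $\phi^{\rm u}_K$ or $16\phi_K^{(15)}$, and let $x$ minimize $\langle c,\cdot\rangle+f_K$. If $\partial H$ contains a point $w$ with $\|w-x\|_x\le0.01$, then*
$$\min_z\{\langle c,z\rangle+f_{K\cap H}(z)\}\ge\min_z\{\langle c,z\rangle+f_K(z)\}+0.29.$$

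We do not settle the conjecture for arbitrary barriers.

**Remark 1.7.** The volumetric barrier is suggested as a candidate in [GLP+24]. On the scale of Definition 1.1 it equals $\frac12\log\det M(x)$, where $M$ is the Hessian of the logarithmic barrier. On this scale its increase can be arbitrarily small. For a regular $m$-gon of inradius one, with $m$ even, pairing opposite sides gives $M(te_1)=\frac m2(I+O(t^2))$. Adding the cut $x_1\ge0$ adds $e_1e_1^\top/t^2$. Taking $t=m^{-1/4}$ shows that the minimum rises by only $O(m^{-1/2})$.

#### 1.1.3 Lower Bounds

On a line, each query halves the search region. *Can a method sustain this rate in higher dimensions, if bad steps may be offset by good ones?* We show that it cannot.

**Theorem 1.8.** *Let $d\ge2$. Every normalized barrier has $\gamma<0.67$. Moreover, there is a convex body $K_0\subset\mathbb R^d$ with the following property. For every $L>0$ and every deterministic algorithm, there are a convex body $K_*\subseteq K_0$ with $\operatorname{vol}K_*\ge e^{-L}\operatorname{vol}K_0$ and a separation oracle for it on which the first $\lfloor1.49L\rfloor$ queries miss.*

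Thus, as $L\to\infty$, the optimal number of queries divided by $L$ lies between $1.49$ and $2.13$ for every $d\ge2$. The classical bounds are $1/\log2=1.44\ldots$ and $2.18\ldots$.

### 1.2 Technical Overview

**Choosing the barrier.** The following heuristic motivates (1.1) and is not used in the proofs. The worst cut for the centroid removes the tip of a high-dimensional cone. It lowers $\log\operatorname{vol}K$ by only about $0.459$, but lowers $\frac12\log\det\operatorname{Cov}K$ by about $0.685$. These quantities transform in the same way under affine maps, so one would like to average them. However, the covariance determinant is not monotone under inclusion. Laplace's method suggests that $-\min\phi_K^{(q)}$ behaves like such an average for large $q$, and (1.1) is exactly monotone.

**Removing the dimension.** We split the outer integral in (1.1) into lines parallel to the normal of the cut. On each line, the inner integral is the Laplace transform of a log-concave function of one variable, and the cut restricts that function to a half-line. Jensen's inequality recombines the lines with no loss in the constant.

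**Solving the one-dimensional problem.** We use sign-change comparisons in the style of Karlin and Novikoff [KN63]. We first replace the discarded half of the function by an exponential. We then replace the whole function by a two-sided exponential. Neither step increases the gain. This leaves a one-parameter family, for which we estimate the gain explicitly.

**Lower bound.** The adversary moves among triangles and two kinds of trapezoids. Every cycle among these shapes retains, in geometric mean, more than half of the area per step.

### 1.3 Notation and Preliminaries

Logarithms are natural. We write $t_+=\max(t,0)$ and $\infty^{-q}=0$, and we set $k=q+1$ throughout.

Every $x\in\operatorname{int}K$ is a minimizer for $c=-\nabla\phi_K(x)$. Hence $\gamma(\phi)\ge\gamma$ is equivalent to
$$\phi_{K\cap H}(z)\ge\phi_K(x)+\langle\nabla\phi_K(x),z-x\rangle+\gamma\tag{1.2}$$
for all $K$ and $H$, all $x\in\partial H\cap\operatorname{int}K$, and all $z\in\operatorname{int}(K\cap H)$.

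**Self-concordance.** A barrier $f$ is $\nu$-self-concordant if $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$ and $\langle\nabla f(x),h\rangle^2\le\nu\|h\|_x^2$, where $\|h\|_x^2=D^2f(x)[h,h]$. With $r=\|z-x\|_x$, we have the standard bounds [Nes04]
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+r-\log(1+r),\qquad \|\nabla f(z)-\nabla f(x)\|_x^*\le\frac r{1-r}.\tag{1.3}$$
The second bound requires $r<1$, and every such $z$ lies in the domain of $f$.

**Log-concavity.** Marginals of log-concave functions are log-concave [Pré73]. A centered log-concave real random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [BE15].

**Classical inequalities.** For $\alpha>0$,
$$\sqrt{\frac{2\pi}\alpha}\le\Gamma(\alpha)\Big(\frac e\alpha\Big)^\alpha\le\sqrt{\frac{2\pi}\alpha}\,e^{1/(12\alpha)},\qquad\frac{\Gamma'(\alpha)}{\Gamma(\alpha)}\le\log\alpha-\frac1{2\alpha}.\tag{1.4}$$
We also use Lazarević's inequality $(\sinh y/y)^3\ge\cosh y$ [Mit70].

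**Fact 1.9.** *Suppose that $\Delta:\mathbb R\to\mathbb R$ is not almost everywhere zero, that $\int\Delta=\int t\Delta(t)\,dt=0$, and that $\{\Delta<0\}$ is an interval. Then $\Delta$ has positive mass on both sides of this interval.*

*Proof.* Otherwise there is a $t_0$ for which $(t-t_0)\Delta(t)$ has constant sign almost everywhere. Its integral is zero, so $\Delta$ vanishes almost everywhere. ∎

## 2 A Barrier with Grünbaum Constant $\log(8/5)$

In this section we prove Theorem 1.3 and Corollary 1.4. The arguments apply to every $q>0$ until Section 2.5, where we set $q=15$.

### 2.1 Basic Properties

**Lemma 2.1.** *The family $\phi^{(q)}$ is a normalized barrier, and $\log\Psi_K$ is $kd$-self-concordant.*

*Proof.* Write $Z_K(y)=\int_Ke^{\langle y,u\rangle}du$, so that
$$\Psi_K(x)=\int e^{q\langle x,y\rangle}Z_K(y)^{-q}\,dy.\tag{2.1}$$
Monotonicity in $K$ is immediate. Changing variables in both integrals gives $\Psi_{TK}(Tx)=|\det T|^{-k}\Psi_K(x)$.

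If $x$ is interior, the integrand decays exponentially in $\|y\|$, so $\Psi_K$ is finite and smooth. If $x\in\partial K$, the integrand is nondecreasing in the direction of an outer normal at $x$, so the integral diverges. Fatou's lemma then shows that $\Psi_K$ tends to infinity at the boundary.

By Hölder's inequality, $Z_K^{-q}$ is log-concave. The second and third directional derivatives of $f=\log\Psi_K$ are therefore the second and third central moments of a log-concave random variable. This gives strict convexity and the required bound on $D^3f$.

For the barrier parameter, note that $\lambda\mapsto Z_{\lambda K}(y)$ is log-concave by Prékopa's theorem. By (2.1) and Hölder's inequality, the function
$$\log\Psi_{\lambda K}(x)=f(x/\lambda)-kd\log\lambda$$
is jointly convex in $(x,\lambda)$. Its second derivative at $(x,1)$ in the direction $(h+\theta x,\theta)$ equals $\|h\|_x^2-2\theta\langle\nabla f(x),h\rangle+kd\,\theta^2$. This is nonnegative for every $\theta$, so $\langle\nabla f(x),h\rangle^2\le kd\|h\|_x^2$. ∎

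### 2.2 Reduction to One Dimension

For a function $\rho\ge0$ on $\mathbb R$, define
$$Z(t)=\int_{\mathbb R}e^{tu}\rho(u)\,du,\qquad Z^+(t)=\int_0^\infty e^{tu}\rho(u)\,du,$$
$$D(\rho)=\int_{\mathbb R}Z(t)^{-q}dt,\qquad m(\rho)=\frac1{D(\rho)}\int_{\mathbb R}t\,Z(t)^{-q}dt,$$
and the *gain*
$$J(\rho)=\inf_{\tau>0}\ \log\left(\frac1{D(\rho)}\int_{\mathbb R}e^{\tau(t-m(\rho))}Z^+(t)^{-q}\,dt\right).$$
Every $\rho$ that we use is bounded away from zero near the origin and has $Z$ finite on an open interval. Thus $0<D(\rho)<\infty$ and $m(\rho)$ is finite.

The gain is unchanged if we multiply $\rho$ by a positive constant, multiply it by $e^{\lambda u}$, or rescale $u$ by a positive factor. Multiplication by $e^{\lambda u}$ decreases $m(\rho)$ by $\lambda$.

Call $\rho$ *admissible* if it is log-concave and its support is a compact interval with $0$ in its interior.

**Lemma 2.2.** *If $J(\rho)\ge G$ for every admissible $\rho$, then $\gamma(\phi^{(q)})\ge G/k$ in every dimension.*

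*Proof.* We verify (1.2). After an affine map, we may assume that $x=0$ and $H=\{u_1\ge0\}$. Write $y=(t,w)$ and $z=(z_1,z')$, where $z_1>0$. For each $w\in\mathbb R^{d-1}$, the function
$$\rho_w(u_1)=\int_{\{u':(u_1,u')\in K\}}e^{\langle w,u'\rangle}du'$$
is admissible by Prékopa's theorem. Its transforms $Z$ and $Z^+$ are $Z_K(\cdot,w)$ and $Z_{K\cap H}(\cdot,w)$. Applying the hypothesis with $\tau=qz_1$ gives
$$\Psi_{K\cap H}(z)\ge e^G\int D(\rho_w)\exp\big(qz_1m(\rho_w)+q\langle z',w\rangle\big)\,dw.$$
The measure $D(\rho_w)\,dw/\Psi_K(0)$ is a probability measure. By (2.1), the vector $q\,(m(\rho_w),w)$ has mean $\nabla\log\Psi_K(0)$ under it. Jensen's inequality now yields
$$\log\Psi_{K\cap H}(z)\ge G+\log\Psi_K(0)+\langle\nabla\log\Psi_K(0),z\rangle.$$
Dividing by $k$ proves (1.2). ∎

### 2.3 Reduction to Two-Sided Exponentials

For $b,c\ge0$ with $b+c>0$, let $\rho_{b,c}$ be the density of $c-E_1+bE_2$, where $E_1$ and $E_2$ are independent standard exponential variables. We call $\rho_{b,c}$ *centered* if $m(\rho_{b,c})=0$.

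**Proposition 2.3.** *For every admissible $\rho$, there is a centered $\rho_{b,c}$ with $J(\rho)\ge J(\rho_{b,c})$.*

We first record a comparison for functions that cross once.

**Claim 2.4.** *Suppose that $D(\rho_1)=D(\rho_2)$, that $\rho_1\le\rho_2$ on $(-\infty,u_0)$, and that $\rho_1\ge\rho_2$ on $(u_0,\infty)$. Then $m(\rho_1)\le m(\rho_2)$.*

*Proof.* The integral $\int e^{t(u-u_0)}(\rho_1-\rho_2)_+\,du$ is nondecreasing in $t$, and $\int e^{t(u-u_0)}(\rho_2-\rho_1)_+\,du$ is nonincreasing. Hence there is a $t_0\in[-\infty,\infty]$ such that $Z_1\le Z_2$ for $t<t_0$ and $Z_1\ge Z_2$ for $t>t_0$. If $t_0$ is infinite, then $D(\rho_1)=D(\rho_2)$ forces $Z_1=Z_2$ almost everywhere. Otherwise the claim follows from $\int(t-t_0)(Z_2^{-q}-Z_1^{-q})\,dt\ge0$. ∎

*Proof of Proposition 2.3.* Scale $\rho$ so that $\rho(0)=1$.

**Step 1: The discarded half.** For $\alpha\in\mathbb R$, let $\rho^\alpha$ equal $e^{\alpha u}$ for $u<0$ and $\rho(u)$ for $u\ge0$. Then
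$$D(\rho^\alpha)=\int_{-\alpha}^\infty\Big(\frac1{t+\alpha}+Z^+(t)\Big)^{-q}dt.$$
This is continuous and increasing in $\alpha$. It tends to $0$ as $\alpha\to-\infty$, and to $\int(Z^+)^{-q}=\infty$ as $\alpha\to\infty$. Choose $\alpha$ with $D(\rho^\alpha)=D(\rho)$.

The function $\log\rho(u)-\alpha u$ is concave and vanishes at $0$. So on the negative axis, $\rho\le\rho^\alpha$ to the left of some point and $\rho\ge\rho^\alpha$ to its right. Claim 2.4 gives $m(\rho)\le m(\rho^\alpha)$. Since $D$ and $Z^+$ are unchanged and $\tau>0$, we get $J(\rho)\ge J(\rho^\alpha)$.

The same concave function is positive at some $u<0$, since otherwise $D(\rho)>D(\rho^\alpha)$. It is therefore negative for all $u>0$. Replacing $\rho$ by $e^{-\alpha u}\rho^\alpha$, we may now assume that:

- $\rho=1$ on $(-\infty,0]$;
- on $[0,\infty)$, the function $\rho$ is log-concave, is at most $1$, and has bounded support.

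In particular, $Z(t)=1/t+Z^+(t)$ for $t>0$, and $Z(t)=\infty$ for $t\le0$.

**Step 2: Matching $D$ and $m$.** For $a,s\ge0$, not both zero, let
$$\tilde\rho(u)=\min\{1,e^{-(u-a)/s}\},$$
interpreted as $\mathbf 1_{u\le a}$ when $s=0$. Its transform satisfies $\tilde Z(t)^{-1}=t(1-st)_+e^{-at}$ for $t>0$.

Scaling $(a,s)$ by $\lambda$ multiplies $D(\tilde\rho)$ by $\lambda^{-k}$. So each ray of the quadrant contains exactly one pair with $D(\tilde\rho)=D(\rho)$. By dominated convergence, this pair and $m(\tilde\rho)$ vary continuously with the ray.

On the ray $s=0$, we have $\rho\le\tilde\rho$ to the left of $a$ and $\rho\ge\tilde\rho$ to its right. Claim 2.4 gives $m(\rho)\le m(\tilde\rho)$. On the ray $a=0$, log-concavity of $\rho$ gives a single crossing in the opposite order, so $m(\tilde\rho)\le m(\rho)$. We can therefore fix $(a,s)$ such that
$$D(\tilde\rho)=D(\rho),\qquad m(\tilde\rho)=m(\rho).\tag{2.2}$$

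**Step 3: The sign pattern.** We claim that $I=\{t\in\mathbb R:Z^+(t)>\tilde Z^+(t)\}$ is an interval.

We have $\rho\le\tilde\rho$ on $(-\infty,a]$. Beyond $a$, the function $\tilde\rho$ is log-affine or zero. Hence $\{\rho>\tilde\rho\}$ is a bounded interval, and if $I$ is nonempty, its endpoints satisfy $u_1<u_2$.

Let $t'<t<t''$ with $t',t''\in I$. Since $e^{(t'-t)u}$ is decreasing and $e^{(t''-t)u}$ is increasing, there are $A,B>0$ such that $Ae^{(t'-t)u}+Be^{(t''-t)u}=1$ at both $u_1$ and $u_2$. By convexity, this expression is at most $1$ between these points and at least $1$ elsewhere. Thus
$$\int_0^\infty\big(e^{tu}-Ae^{t'u}-Be^{t''u}\big)\big(\rho(u)-\tilde\rho(u)\big)\,du\ge0.$$
All terms are finite because $\tilde Z^+(t'')<\infty$. It follows that $t\in I$, proving the claim.

Set $\Delta=Z^{-q}-\tilde Z^{-q}$. It vanishes for $t\le0$ and is negative exactly on $I\cap(0,\infty)$. If $\Delta=0$ almost everywhere, then $\rho=\tilde\rho$ almost everywhere and we may skip Step 4. Otherwise, (2.2) and Fact 1.9 show that $I$ has endpoints $0<t_1<t_2<\infty$.

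**Step 4: Comparing the gains.** For fixed $t>0$, the map
$$\xi\mapsto\xi\,(1-\xi^{1/q}/t)^{-q},\qquad0\le\xi<t^q,$$
sends $Z(t)^{-q}$ to $Z^+(t)^{-q}$, and likewise for $\tilde\rho$. Its derivative is $(1-\xi^{1/q}/t)^{-k}$, so it is convex. Taking its tangent at $\xi=\tilde Z(t)^{-q}$ gives
$$e^{\tau t}Z^+(t)^{-q}\ge e^{\tau t}\tilde Z^+(t)^{-q}+W(t)\Delta(t),\qquad W(t)=e^{\tau t}\big(1-(1-st)_+e^{-at}\big)^{-k}.$$
The function $(1-st)_+e^{-at}$ is convex, being a product of nonnegative nonincreasing convex functions. Hence $W$ is log-convex, and so convex, on $(0,\infty)$.

Let $\ell$ be the affine function that agrees with $W$ at $t_1$ and $t_2$. Then $(W-\ell)\Delta\ge0$, and so
$$e^{\tau t}Z^+(t)^{-q}\ge e^{\tau t}\tilde Z^+(t)^{-q}+\ell(t)\Delta(t).$$
This inequality also holds for $t\le0$, where $\Delta(t)=0$ and $t\notin I$. By (2.2), $\int\ell\Delta=0$. Integrating therefore proves $J(\rho)\ge J(\tilde\rho)$.

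**Step 5: Normalization.** Let $m=m(\tilde\rho)$, so that $m>0$ and $ms<1$. Multiply $\tilde\rho$ by $e^{mu}$, use $mu$ as the new variable, and normalize the total mass. The result is a centered $\rho_{b,c}$ with the same gain, where $c=ma$ and $b=ms/(1-ms)$. ∎

### 2.4 The Gain of a Two-Sided Exponential

We need two elementary estimates.

**Lemma 2.5.** *For $c,\sigma\ge0$, not both zero, the function $A(\theta)=\log\big(\sigma+\int_0^ce^{\theta u}du\big)$ satisfies $A''\le c(c+2\sigma)/12$ on $\mathbb R$.*

*Proof.* The case $c=0$ is trivial, so assume $c>0$ and fix $\theta$. Let $M$, $\mu$, and $V(c)$ be the mass, mean, and variance of $e^{\theta u}du$ on $[0,c]$. The quantity $A''(\theta)$ is the variance after adding an atom of mass $\sigma$ at $0$. With $p=\sigma/(\sigma+M)$,
$$A''(\theta)=(1-p)V+p(1-p)\mu^2\le V+p(\mu^2-V).$$
The variance of $e^{\theta u}du$ on an interval depends only on the length of the interval. Extending $[0,c]$ at its left endpoint gives $V'(c)=(\mu^2-V)/M$. Hence $A''\le V+pMV'$, where $0\le pM\le\sigma$.

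Explicitly, $V(c)=c^2g(c\theta)$, where
$$g(x)=\frac1{x^2}-\frac1{4\sinh^2(x/2)},\qquad g(0)=\frac1{12}.$$
The function $g$ is even. For $y>0$, Lazarević's inequality gives $4g'(2y)=\cosh y/\sinh^3y-y^{-3}\le0$. Thus $g\le1/12$ and $xg'(x)\le0$. It follows that $V\le c^2/12$ and $V'\le c/6$, which proves the lemma. ∎

**Lemma 2.6.** *For $b,S\ge0$, not both zero, and every $\tau\in\mathbb R$,*
$$\int_{\mathbb R}(1-bt)_+^q\,e^{\tau t-qSt^2/2}\,dt\ \ge\ \sqrt{\frac{2\pi}{kb^2+qS}}.$$

*Proof.* For $b=0$ this is a Gaussian integral. Otherwise, let $\alpha=k+qS/b^2$, and let $Y$ have the gamma density $\alpha^\alpha y^{\alpha-1}e^{-\alpha y}/\Gamma(\alpha)$. The variable $(1-Y)/b$ has mean zero and variance $1/(\alpha b^2)$. Write the integral as an expectation over this variable. By Jensen's inequality, its logarithm is at least
$$\log\frac{\Gamma(\alpha)(e/\alpha)^\alpha}b-(\alpha-k)\,\mathbb E\log Y-\frac{\alpha-k}{2\alpha}.$$
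By (1.4), $\mathbb E\log Y\le-1/(2\alpha)$, so the last two terms have nonnegative sum. The first term is at least $\frac12\log\frac{2\pi}{\alpha b^2}$. ∎

**Proposition 2.7.** *If $\rho_{b,c}$ is centered, then*
$$b\le1,\qquad c\le\frac kq-b-\frac{b^2}k,\tag{2.3}$$
*and*
$$J(\rho_{b,c})\ge-q\log\Big(1-\frac{e^{-c}}{1+b}\Big)-\frac12\log\Big(b^2+\frac{qc}{12k}\Big(c+\frac{2b}{1+b}\Big)\Big)-\frac1{12k}.\tag{2.4}$$

*Proof.* Put $\sigma=b/(1+b)$, and read $1/b$ as $\infty$ if $b=0$. Direct integration gives
$$Z(t)=\frac{e^{ct}}{(1+t)(1-bt)}\quad(-1<t<1/b),$$
$$Z^+(t)=\frac{e^{-c}}{1-bt}\Big(\sigma+\int_0^ce^{(1+t)u}du\Big)\quad(t<1/b).$$
Each transform is infinite outside its stated range.

**The parameters.** The density $p=Z^{-q}/D$ has mean zero. Let $v$ be its variance. The density $p_0(t)\propto(1+t)_+^qe^{-kt}$ has mean zero and variance $1/k$. Since $p/p_0$ is log-concave on $(-1,\infty)$, the set $\{p>p_0\}$ is an interval. Unless $p=p_0$, Fact 1.9 shows that this interval has finite endpoints $t_1,t_2$. Integrating $(t-t_1)(t-t_2)(p_0-p)\ge0$ then gives $v\le1/k$.

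Next, integrate the derivative of $\big((1+t)(1-bt)\big)^ke^{-qct}$ over $(-1,1/b)$. The boundary terms vanish, and we obtain
$$k(1-b)=qc\,(1-bv).$$
Here $1-bv=\mathbb E_p[(1+t)(1-bt)]>0$. Hence $b\le1$, and
$$c\le\frac kq\cdot\frac{1-b}{1-b/k}=\frac kq-\frac b{1-b/k}.$$
This implies (2.3).

**The denominator.** Since $p$ has mean zero, the convex function
$$\lambda\mapsto\int_{-1}^{1/b}\big((1+t)(1-bt)\big)^qe^{-\lambda t}\,dt$$
is minimized at $\lambda=qc$, where it equals $D$. Evaluate it instead at $\lambda=k-qb$, and use $(1-bt)e^{bt}\le1$. By (1.4),
$$D\le\int_{-1}^\infty(1+t)^qe^{-kt}dt=\Gamma(k)(e/k)^k\le\sqrt{2\pi/k}\;e^{1/(12k)}.$$

**The numerator.** Let $S=c(c+2\sigma)/12$. Lemma 2.5 and Taylor's theorem give a real number $\beta$ such that
$$Z^+(t)\le\frac{Z^+(0)}{1-bt}\,e^{\beta t+St^2/2}\qquad(t<1/b).$$
By Lemma 2.6, for every $\tau$,
$$\int e^{\tau t}Z^+(t)^{-q}\,dt\ge Z^+(0)^{-q}\sqrt{\frac{2\pi}{kb^2+qS}}.$$
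Since $Z^+(0)=1-e^{-c}/(1+b)$, dividing by the bound on $D$ proves (2.4). ∎

### 2.5 Proof of Main Result (Theorem 1.3)

Set $q=15$, $k=16$, and $c_0=16/15$. By Lemmas 2.1 and 2.2 and Proposition 2.3, it suffices to show that every centered $\rho_{b,c}$ has gain at least
$$16\log(8/5)=7.52005\ldots.$$
We bound the first two terms of (2.4) separately.

**The first term.** Define $\eta(b)=b-\log(1+b)+b^2/16$. By (2.3), $c+\log(1+b)\le c_0-\eta(b)$. The function $\chi(x)=-15\log(1-e^{-x})$ is convex and decreasing, with $\chi(c_0)=6.32743\ldots$ and $\chi'(c_0)=-7.871\ldots$. The first term of (2.4) is therefore
$$\chi\big(c+\log(1+b)\big)\ge6.3274+7.87\,\eta(b).$$

**The second term.** Using $c\le c_0-b$, we have
$$c\Big(c+\frac{2b}{1+b}\Big)\le c_0^2-b^2\Big(1+\frac{2(c_0-b)}{1+b}\Big).$$
The argument of the second logarithm in (2.4) is thus at most $\frac{c_0}{12}\big(1+B(b)\,b^2\big)$, where
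$$B(b)=\frac{45}4-\frac{225}{256}\Big(1+\frac{2(c_0-b)}{1+b}\Big).$$
The function $B$ is increasing, with $B(0.3)<9.34$ and $B(1)<10.4$.

Since $\frac12\log(12/c_0)>1.2101$ and $1/192<0.0053$, we obtain
$$J(\rho_{b,c})\ge7.532+R(b),\qquad R(b)=7.87\,\eta(b)-\tfrac12\log\big(1+B(b)\,b^2\big).$$
It remains to show that $R(b)\ge-0.011$ on $[0,1]$.

**Case 1: $0\le b\le0.3$.** The ratio $(b-\log(1+b))/b^2=\int_0^1\frac x{1+bx}\,dx$ is decreasing in $b$ and exceeds $0.418$ at $b=0.3$. So $\eta(b)\ge0.48\,b^2$. With $\theta=7.54/9.34$,
$$R(b)\ge\min_{x\ge0}\Big\{3.77x-\tfrac12\log(1+9.34x)\Big\}=\tfrac12(1-\theta+\log\theta)=-0.0106\ldots.$$

**Case 2: $0.3\le b\le1$.** Here $R(b)\ge R_1(b)$, where $R_1(b)=7.87\,\eta(b)-\frac12\log(1+10.4b^2)$. We have $R_1(0.3)>0.340-0.331>0$. Moreover,
$$R_1'(b)\ge b\Big(\frac{7.87}{1+b}-\frac{10.4}{1+10.4b^2}\Big)>0,$$
because $81b^2-10.4b-2.53>0$ for $b\ge0.3$. Hence $R(b)>0$.

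In both cases $J(\rho_{b,c})\ge7.521$, which proves the theorem. ∎

### 2.6 Proof of the Oracle Complexity Bounds (Corollary 1.4)

The method is the following.

> **Algorithm 1.** For $j=0,1,2,\ldots$:
>
> 1. Let $x_j$ be the minimizer of $\phi^{(15)}_{K_j}$, and query the oracle at $x_j$.
> 2. Stop if $x_j\in K_*$, or if the returned subgradient $g_j$ is zero.
> 3. Set $K_{j+1}=K_j\cap H_j$. Here $H_j$ is the returned halfspace, or $\{u:\langle g_j,u-x_j\rangle\le0\}$ in the case of minimization.

Define $\mu(K)=\exp(-\min\phi_K^{(15)})$. This quantity is monotone under inclusion and satisfies $\mu(TK)=|\det T|\,\mu(K)$. Theorem 1.3, applied with a zero linear term, gives
$$\mu(K_N)\le(5/8)^N\mu(K_0).\tag{2.5}$$

For part 1, let $x^*$ minimize $f$, and let $(5/8)^{N/d}<\varepsilon\le1$. The body $K^\varepsilon=x^*+\varepsilon(K_0-x^*)$ has $\mu(K^\varepsilon)=\varepsilon^d\mu(K_0)>\mu(K_N)$. So some $u\in K^\varepsilon$ lies outside some $H_j$. By convexity,
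$$f(x_j)\le f(u)\le\min f+\varepsilon(\max f-\min f).$$
We output the best queried point and let $\varepsilon$ decrease to $(5/8)^{N/d}$.

For parts 2 and 3, we have $K_*\subseteq K_N$ after $N$ misses. Since $1/\log(8/5)<2.13$, inequality (2.5) gives $N\le2.13\log(\mu(K_0)/\mu(K_*))$. In part 2, the ratio is at most $(R/r)^d$. For part 3, note that $\mu/\operatorname{vol}$ takes the same value on all ellipsoids. By John's theorem, its value on any convex body is within a factor $d^d$ of that one. The ratio is then at most $e^Ld^{2d}$. ∎

## 3 The Universal Barrier

For the universal barrier, the decomposition into lines leads to a one-dimensional problem that can be solved exactly.

### 3.1 Proof of Theorem 1.5

We verify (1.2) with $x=0$. Fix $z\in\operatorname{int}(K\cap H)$, and write $H=\{u:\langle a,u\rangle\ge0\}$ with $\langle a,z\rangle=1$.

For a convex body $Q$ with $0\in Q$ and $z\in\operatorname{int}Q$, the substitution $y\mapsto y/(1-\langle z,y\rangle)$ gives the standard identity
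$$\operatorname{vol}\big((Q-z)^\circ\big)=\int_{Q^\circ}(1-\langle z,y\rangle)^{-d-1}\,dy.\tag{3.1}$$
In particular, $\nabla\phi^{\rm u}_K(0)=(d+1)\bar y$, where $\bar y$ is the centroid of $K^\circ$. We also have $(K\cap H)^\circ=K^\circ-\mathbb R_{\ge0}\,a$.

Write $y=w+ta$ with $w\in z^\perp$, so that $\langle z,y\rangle=t$. Normalize the measure $dw$ so that $dy=dw\,dt$. Each nonempty fiber of $K^\circ$ is an interval $[m-h,m+h]$, where $m$ and $h$ depend on $w$ and $m+h<1$. The corresponding fiber of $(K\cap H)^\circ$ is $(-\infty,m+h]$. By (3.1),
$$\operatorname{vol}\big(((K\cap H)-z)^\circ\big)=\int\frac{(1-m-h)^{-d}}d\,dw.$$
Apply the AM–GM inequality to the number $d\cdot h$ and $d$ copies of $1-m-h$. It gives
$$d\cdot h\,(1-m-h)^d\le\Big(\frac{d(1-m)}{d+1}\Big)^{d+1}.$$
The integrand is therefore at least
$$2h\,C_d\,(1-m)^{-d-1}\ge2h\,C_d\,e^{(d+1)m}.$$
Under the probability measure $2h\,dw/\operatorname{vol}K^\circ$, the mean of $m$ is $\langle z,\bar y\rangle$. Jensen's inequality yields
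$$\operatorname{vol}\big(((K\cap H)-z)^\circ\big)\ge C_d\operatorname{vol}(K^\circ)\,e^{(d+1)\langle z,\bar y\rangle},$$
which is (1.2) with $\gamma=\log C_d$.

For sharpness, let $K$ be the unit $\ell_1$ ball, $H=\{u_1\ge0\}$, and $z=e_1/(d+1)$. Then $K^\circ$ is a cube, and every fiber has $m=0$ and $h=1/(d+1)$. Each inequality above is an equality. ∎

### 3.2 Proof of Corollary 1.6

Both families are self-concordant and satisfy (1.2) with a constant of at least $1-\log2$. Write $f=f_K$. We must show that
$$E(z)=f_{K\cap H}(z)-f(x)-\langle\nabla f(x),z-x\rangle\ge0.29$$
for every $z\in\operatorname{int}(K\cap H)$.

If $\|z-x\|_x\ge1$, then monotonicity and (1.3) give $E(z)\ge1-\log2$. Otherwise, apply (1.2) at $w$, followed by convexity of $f$ and (1.3):
$$E(z)\ge1-\log2+\langle\nabla f(w)-\nabla f(x),z-w\rangle\ge1-\log2-\frac{0.01}{0.99}\cdot1.01>0.29.\qquad∎$$

## 4 Lower Bounds

We construct an adversary in the plane and then take products with a cube.

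### 4.1 An Adversary with Three Shapes

**Lemma 4.1.** *Starting from a triangle $P_0$, an adversary can answer any adaptive sequence of points $x_0,x_1,\ldots\in\mathbb R^2$ with convex polygons $P_0\supseteq P_1\supseteq\cdots$ such that $x_j\notin\operatorname{int}P_{j+1}$ and*
$$\operatorname{area}P_N\ge0.512^N\operatorname{area}P_0.$$
*All of these polygons belong to three affine equivalence classes.*

*Proof.* Let $\mathsf T$ be the class of triangles. Let $\mathsf A$ and $\mathsf B$ be the classes of trapezoids whose parallel sides have ratios $3:2$ and $19:5$, respectively. Inside each shape, we list pieces whose interiors have no common point. The adversary moves to a piece whose interior avoids the query.

- **Class $\mathsf T$.** For each barycentric coordinate, take the region where it is at most $1/3$. These three regions are in $\mathsf A$, and each has relative area $5/9$.
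- **Class $\mathsf A$.** Scale the parallel sides to lengths $57$ and $38$. A segment from an endpoint of the short side splits the shape into a triangle with base $47$ and a trapezoid with parallel sides $10$ and $38$. These are in $\mathsf T$ and $\mathsf B$, with relative areas $47/95$ and $48/95$.
- **Class $\mathsf B$.** Scale the parallel sides to lengths $38$ and $10$. Split the shape in the same way into a triangle with base $23$ and a trapezoid with parallel sides $15$ and $10$. These are in $\mathsf T$ and $\mathsf A$, with relative areas $23/48$ and $25/48$.

The transition graph has three simple cycles. The products of the relative areas along them are
$$\mathsf{TAT}:\ \tfrac{47}{171}>0.512^2,\qquad\mathsf{ABA}:\ \tfrac5{19}>0.512^2,\qquad\mathsf{TABT}:\ \tfrac{23}{171}>0.512^3.$$
Every walk from $\mathsf T$ decomposes into simple cycles and a simple path from $\mathsf T$. The two nonempty simple paths have products $5/9>0.512$ and $16/57>0.512^2$. This proves the area bound. ∎

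### 4.2 Proof of Theorem 1.8

Let $K_j=P_j\times[0,1]^{d-2}$, and apply Lemma 4.1 to the first two coordinates of the queries. Since $x_j\notin\operatorname{int}K_{j+1}$, there is a halfspace $H_j\supseteq K_{j+1}$ with $x_j$ on its boundary.

For the first claim, let $x_j$ be a minimizer of $\phi_{K_j}$. By monotonicity and Definition 1.2,
$$\min\phi_{K_N}\ge\min\phi_{K_0}+N\gamma(\phi).$$
The quantity $\min\phi_K+\log\operatorname{vol}K$ is affinely invariant, so it takes at most three values along this sequence. Letting $N\to\infty$ gives $\gamma(\phi)\le-\log0.512=0.6694\ldots$.

For the second claim, answer the algorithm's queries with the halfspaces $H_j$. For $N=\lfloor1.49L\rfloor$, we have $\operatorname{vol}K_N>e^{-L}\operatorname{vol}K_0$. Choose $K_*$ to be a slightly smaller copy of $K_N$ inside its interior. Then $K_*$ has the required volume, all answers are valid for it, and the first $N$ queries miss. ∎

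## 5 Conclusion and Future Directions

We close with three questions left open by this work.

**The optimal constant.** The largest Grünbaum constant achievable in all dimensions lies between $\log(8/5)$ and $0.67$. We have no reason to think that either bound is tight. Proposition 2.7 has slack, and our adversary uses only two coordinates.

**Other barriers.** Our proofs rely on an integral representation over the dual space. It would be interesting to determine the constant of the canonical barrier [Hil14], and to decide whether every normalized self-concordant barrier has a constant bounded away from zero.

**Running time.** Both integrals in (1.1) have log-concave integrands, which suggests implementing Algorithm 1 by nested sampling. We have not analyzed the cost of doing so.
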